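# A Sharp Growth Threshold for the State Evolution of Approximate Message Passing with Independent Measurement Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Kim proposed state evolution (SE) for approximate message passing (AMP) with independent matrix entries under two size restrictions: the initial vector has more than four bounded empirical moments, and the nonlinearities grow at most like $\exp(c|x|^\lambda)$ with $\lambda<2$. We determine how far both can be relaxed for smooth nonlinearities. Let the rescaled entries have uniformly bounded moments of every order, equal to the Gaussian moments up to order $k-1$, and put $p_k=2+2/(k-2)$. Consider an initial vector with bounded empirical $p$th moment, and nonlinearities that, with all their derivatives, are $O(\exp(x^2/2p\sigma^2))$, where $\sigma^2$ is the SE variance of the argument. If $p>p_k$ and the SE covariance is nondegenerate, then for a fixed number of iterations all coordinates can be coupled to independent Gaussian trajectories, with polynomially small maximal error and with high probability. If $2<p<p_k$, then for every such i.i.d. ensemble with a non-Gaussian $k$th moment, SE can fail within two iterations, through either the initial vector or the nonlinearity. The critical exponent is 4 for skewed entries, 3 for Rademacher entries, and 2 for Gaussian entries.

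## I. Introduction

Approximate message passing [1] estimates a signal $x_0\in\mathbb R^N$ from
$$y=Ax_0+w,\qquad A\in\mathbb R^{n\times N},$$
by alternating matrix products with coordinatewise nonlinearities. For Gaussian $A$, Bayati and Montanari [2] used Bolthausen's conditioning technique [3] to show that the iterates are asymptotically Gaussian, with variances given by SE.

Universality over independent entries was established by Bayati *et al.* [4], Chen and Lam [5], Wang *et al.* [6], and Golikov and Yang [7], for Lipschitz or polynomially growing nonlinearities. Han [8] obtained entrywise bounds for smooth Lipschitz nonlinearities. These bounds compare a small power of $n$ coordinates at a time, and they allow initial entries of size a small, unspecified power of $n$. Lovig *et al.* [9] showed that universality can fail when a non-separable nonlinearity creates a coordinate of order $\sqrt n$.

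Nguyen and Kim [10] proposed SE for *controlled* functions, which are bounded by $c_1\exp(c_2\|x\|^\lambda)$ with $\lambda<2$. Yang [11] had used this class for Gaussian matrices. The initial vector in [10] satisfies $\|q^0\|_{2+2\alpha}^{2+2\alpha}=O(N)$ for some $\alpha>1$. Dwivedi and Kim [12] showed that the conditioning step of [10] is invalid for non-Gaussian entries. They proved SE under a fourth-moment condition on the matrix, but with Lipschitz nonlinearities and side data having all moments. This leaves open what the restrictions $\alpha>1$ and $\lambda<2$ should be replaced by.

The answer depends on the first order $k$ at which the entry moments differ from the Gaussian ones. Our contributions are as follows.

- For every non-Gaussian entry law with all moments, we construct two counterexamples. One has polynomial nonlinearities and any $0<\alpha<1/(k-2)$. The other has a constant initial vector and the nonlinearity $\exp(cx^2/\sigma^2)$, with any $\frac{k-2}{4(k-1)}<c<\frac14$. Both obey SE when the matrix is Gaussian. Unlike in [9], the nonlinearities are separable, and the coordinate that starts the failure is $o(\sqrt n)$.
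- We prove that both bounds are sharp. On the other side of them, SE holds for all coordinates simultaneously. This requires smooth nonlinearities whose derivatives obey the same growth bound, uniformly bounded entry moments, a nondegenerate SE covariance, and a fixed number of iterations. The entries may be discrete and need not be identically distributed.

| Entry law | Critical moment $2+2\alpha$ | Critical growth |
|---|---|---|
| nonzero third moment | $4$ | $\exp(x^2/8\sigma^2)$ |
| Rademacher, uniform | $3$ | $\exp(x^2/6\sigma^2)$ |
| first mismatch at order $k$ | $2+\frac{2}{k-2}$ | $\exp\big(\frac{k-2}{4(k-1)}x^2/\sigma^2\big)$ |
| Gaussian | $2$ | $\exp(x^2/4\sigma^2)$ |

In the last row, the boundary is where the SE variances themselves can become infinite.

Several ingredients are borrowed. The counterexamples use a polynomial case of the cumulant expansion [13]. The positive result uses Lindeberg replacement [14] and a Gaussian decomposition of the kind in [15], [16]. Perturbing AMP by a small noise appears in [17], and proving universality first with a small noise and then removing it is familiar from random matrix theory [18]. Here the noise is tilted to cancel the $k$th cumulant, and it is removed by extrapolating in its amplitude.

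## II. Preliminaries

### A. Notation

The ratio $\rho=n/N$ is fixed, and $A^*$ is the transpose of $A$. Constants $C,c>0$ do not depend on $n$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We write $Y\prec n^b$ if $|Y|=O_P(n^{b+\epsilon})$ for every $\epsilon>0$. The maximum of polynomially many variables with uniformly bounded moments of every order is $\prec1$.

### B. Standard Results

**Lemma 1** ([19], [20]). *Let $Y_v$ be finitely many independent random variables.*

*(i) (Rosenthal) If they are centered with uniformly bounded $m$th absolute moments, $m\ge2$, then $\mathbb E|\sum_v\beta_vY_v|^m\le C\|\beta\|_2^m$ for deterministic $\beta$.*

*(ii) (von Bahr–Esseen) If they are centered and $1\le m\le2$, then $\mathbb E|\sum_vY_v|^m\le2\sum_v\mathbb E|Y_v|^m$.*

*(iii) (Efron–Stein) If changing $Y_v$ alone changes $S(Y)$ by at most $o_v$, then $\operatorname{Var}S\le\sum_vo_v^2$.*

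**Lemma 2** (Moderate deviations [21]). *Let $a_j$ be i.i.d. with mean zero, variance one and all moments. For fixed $s>0$,*
$$\Pr\Big(\Big|\sum_{j\le N}a_j\Big|>\sqrt{2sN\log N}\Big)=N^{-s+o(1)}.$$

**Lemma 3** (Gaussian conditioning [2], [3]). *Let $G$ have i.i.d. $\mathcal N(0,1/n)$ entries. Multiply it successively, on either side, by vectors chosen from the earlier products and independent randomness. Let $P_1$ and $P_2$ project onto the orthogonal complements of the left and right vectors. Given this history, $P_1GP_2$ has the law of $P_1\widetilde GP_2$, where $\widetilde G$ is an independent copy of $G$.*

**Lemma 4.** *For $\psi\in C^M[0,1]$,*
$$\max_{m\le M}\|\psi^{(m)}\|_\infty\le C_M\Big(\max_{1\le j\le M}|\psi(j/M)|+\|\psi^{(M)}\|_\infty\Big).$$

*Proof.* Let $P$ be the Taylor polynomial of degree $M-1$ at $0$. All derivatives of $\psi-P$ up to order $M$ are bounded by $\|\psi^{(M)}\|_\infty$. Lagrange interpolation bounds the coefficients of $P$ in terms of its values at the points $j/M$. ∎

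## III. Main Results

We use the recursion of [2], [10]. Starting from $q^0\in\mathbb R^N$ and $m^{-1}=0$,
$$\begin{aligned}b^t&=Aq^t-\lambda_tm^{t-1},&m^t&=g_t(b^t,w),\\ h^{t+1}&=A^*m^t-\xi_tq^t,&q^{t+1}&=f_{t+1}(h^{t+1},x_0),\end{aligned}\tag{1}$$
where $\lambda_t=\frac1n\sum_jf_t'(h^t_j,x_{0j})$ and $\xi_t=\frac1n\sum_ig_t'(b_i^t,w_i)$. The vectors $q^0,x_0,w$ are deterministic. Random ones independent of $A$ are handled by conditioning on them.

### A. Definitions and Assumptions

*1) Measurement matrix.* For $k\ge3$, write $A\in\mathcal I_k$ if $A_{ij}=a_{ij}/\sqrt n$, where the $a_{ij}\sim\mu_{ij}$ are independent, $\sup_{n,i,j}\mathbb E|a_{ij}|^m<\infty$ for every $m$, and the first $k-1$ moments of $a_{ij}$ equal those of $Z\sim\mathcal N(0,1)$. Thus $\mathcal I_3$ is the ensemble of [10] with uniformly bounded moments.

A law $\mu$ with mean zero, variance one and all moments has *order $k$* if its first non-Gaussian moment is the $k$th. We then put $\kappa=\int a^k\,d\mu-\mathbb EZ^k\neq0$. Every such law other than the Gaussian has a finite order, since the Gaussian law is determined by its moments. Define
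$$p_k=\frac{2(k-1)}{k-2},\qquad\chi(p)=\frac{k-1}{p}-\frac{k-2}{2},$$
so that $\chi(p)>0$ exactly when $p<p_k$.

*2) Half-steps.* Put $(x^1,x^2,x^3,\dots)=(b^0,h^1,b^1,\dots)$ and $(u^1,u^2,u^3,\dots)=(q^0,m^0,q^1,\dots)$. For odd $\ell$, let $A_\ell=A$ and let $V_\ell$ be the set of rows. For even $\ell$, let $A_\ell=A^*$ and let $V_\ell$ be the set of columns. With $u^0=0$, (1) becomes
$$x^\ell=A_\ell u^\ell-d_{\ell-1}u^{\ell-1},\qquad u_v^{\ell+1}=F_{\ell,v}(x_v^\ell),\qquad d_\ell=\frac1n\sum_{v\in V_\ell}F'_{\ell,v}(x_v^\ell).\tag{2}$$
The side information is absorbed into the index $v$. We fix the number $L$ of half-steps, and write $l\equiv\ell$ for equal parity.

*3) State evolution.* Let $X^\ell\in\mathbb R^{V_\ell}$ be jointly Gaussian and centered, with independent trajectories $X_v=(X_v^\ell)_\ell$ for distinct rows and columns. For $l\equiv\ell$, their covariances are defined recursively by
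$$\mathbb EX_v^\ell X_v^l=\Sigma_{\ell l}=\tfrac1n\,\mathbb E[U^{\ell*}U^l],\qquad U^1=q^0,\quad U_v^{\ell+1}=F_{\ell,v}(X_v^\ell).$$
Put $\Sigma_{\ell l}=0$ otherwise. The diagonal of $\Sigma$ is the finite-$n$ version of the usual sequence $\sigma_0^2,\tau_0^2,\sigma_1^2,\dots$.

*Averaged SE* holds if, for $V$ equal to the rows or the columns and every continuous controlled $\phi$,
$$\frac1{|V|}\sum_{v\in V}\big(\phi(x_v)-\mathbb E\phi(X_v)\big)\to0\quad\text{in probability}.\tag{3}$$
Here $x_v$ is the trajectory of coordinate $v$ up to half-step $L$. *Uniform SE* holds if there are $c>0$ and couplings such that
$$\max_{\ell\le L}\|x^\ell-X^\ell\|_\infty\le n^{-c}\quad\text{w.h.p.}\tag{4}$$

*4) Admissible data.* For $p>2$, the data $(q^0,F_1,\dots,F_{L-1})$ are *$p$-admissible* if the following hold.

- **(A1)** There are weights $\omega_v\ge1$ with $\sum_v\omega_v^p=O(n)$ and $|q_v^0|\le\omega_v$.
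- **(A2)** Each $F_{\ell,v}$ is smooth, and $|F_{\ell,v}^{(m)}(x)|\le C_m\omega_v\exp\big(x^2/(2p\Sigma_{\ell\ell})\big)$ for every $m\ge0$.
- **(A3)** The smallest eigenvalue of $(\Sigma_{\ell l})_{\ell,l\le L}$ is bounded away from zero.

By (A1) and (A2), $\Sigma$ is also bounded above. A function whose derivatives of all orders are controlled satisfies (A2) for every $p$.

Condition (A3) holds automatically if $q^0=\mathbf 1$ and the $F_\ell$ are nonconstant and independent of $v$ and $n$. Indeed, $\Sigma$ then does not depend on $n$. If $X_v^\ell$ has positive conditional variance given its past, then $F_\ell(X_v^\ell)$ is not a function of that past, so $X_v^{\ell+1}$ also has positive conditional variance.

### B. Comparison Propositions

The first proposition identifies the feedback that the Onsager term fails to cancel.

**Proposition 1.** *Let $\mu$ have order $k$, let $F(x)=x^{k-1}$, and let $d\in\{n,N\}$. Let $a_1,\dots,a_d$ be i.i.d. with law $\mu$ and independent of a random $y\in\mathbb R^d$. There is a random variable $\Xi$, whose moments have bounds depending only on $\mu$ and $\rho$, with the following property. For all $|u|\le\sqrt n$ and $\xi\in\mathbb R$ simultaneously, with $x_v=y_v-\xi+a_vu/\sqrt n$,*
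$$\Big|\sum_{v=1}^d\Big[\frac{a_v}{\sqrt n}F(x_v)-\frac unF'(x_v)\Big]-\kappa\,d\,n^{-k/2}u^{k-1}\Big|\le\Xi\,(1+|\xi|+\|y\|_\infty)^{k-1}.$$

*Proof.* See Appendix A. ∎

For the next two propositions, let $A\in\mathcal I_k$ and $p>p_k$. Fix $r\in(p_k,p)$ and put
$$\theta=\tfrac12-\tfrac1r,\qquad\theta_0=\min\{\theta,(k-1)\theta-\tfrac12\},\qquad\beta_0=\frac{\theta_0}{4k},\qquad\beta=\frac{\beta_0}{L+2}.$$
The condition $r>p_k$ is equivalent to $\theta_0>0$. Let $\delta=\delta_n\in[n^{-\beta_0},n^{-\beta}]$ be deterministic, and put $R=\delta^{-1}\log n$. Let $\zeta^\ell\in\mathbb R^{V_\ell}$ have i.i.d. entries, independent of the matrix, with the logistic density $\varphi(z)=e^{-z}/(1+e^{-z})^2$.

**Proposition 2.** *Let $u^\ell=u^\ell(y^1,\dots,y^{\ell-1})\in\mathbb R^{V_{\ell-1}}$, $\ell\le L$, be Borel maps with $\|u^\ell\|_r\le n^{1/r}\log n$ for all inputs. Define $y^\ell=A_\ell u^\ell(y^{<\ell})+\delta\zeta^\ell$. There is a process*
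$$\tilde y^\ell=G_\ell u^\ell(\tilde y^{<\ell})+\delta\zeta^\ell+\varepsilon^\ell$$
*whose law is at total variation distance $o(1)$ from that of $y$. Here $G$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\varepsilon^\ell$ is a function of $\zeta^{\le\ell}$ and $\tilde y^{<\ell}$, and*
$$\|\varepsilon^\ell\|_2\le CR^k,\qquad\|\varepsilon^\ell\|_\infty\le CR^kn^{-\theta_0}.$$

*Proof.* See Appendix B. ∎

Let $x^\ell(\delta)$ denote the iterates of (2) when $\delta\zeta^\ell$ is added to the right side of its first equation.

**Proposition 3.** *For $p$-admissible data, the iterates $x^\ell(\delta)$ satisfy (4).*

*Proof.* See Appendix C. ∎

### C. The Threshold

**Theorem 1** (Counterexamples). *Let the $a_{ij}$ be i.i.d. with a law of order $k$. All limits below are in probability.*

*a) Let $2<p<p_k$, and let $D>1/\chi(p)$ be an integer. Take*
$$q^0=(n^{1/p},1,\dots,1),\qquad g_0(b)=b^{k-1},\qquad f_1(h)=h^D.$$
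*These data are $p$-admissible for $L=3$, but*
$$n^{-\chi(p)}h_1^1\to\kappa,\qquad\frac{\|q^1\|_2^2}{N}\to\infty,\qquad\max_i\big|n^{1/2-D\chi(p)}b_i^1-\kappa^Da_{i1}\big|\to0.$$
*In particular, (3) fails even for a bounded continuous $\phi$.*

*b) Let $2<p<p'<p_k$. Take*
$$q^0=\mathbf 1,\qquad g_0(b)=\exp\big(b^2/(2p'\sigma_0^2)\big),\qquad f_1(h)=h^{k-1},$$
*where $\sigma_0^2=1/\rho$. These data are $p$-admissible for $L=3$, but $\log\|b^1\|_\infty/\log n\to\chi(p')>0$. In particular, (3) fails for a polynomial $\phi$.*

*c) For $p=p_k$, the pair $(q^0,g_0)$ in a) is $p$-admissible for $L=2$, and (4) fails.*

**Theorem 2** (Matching state evolution). *Let $A\in\mathcal I_k$, let $L$ be fixed, and let the data be $p$-admissible for some $p>p_k$. Then (4) and (3) hold.*

*Remark 1.* With $p=2+2\alpha$, the condition $p>p_k$ reads $\alpha>1/(k-2)$. Over the whole class $\mathcal I_3$, the bound $\alpha>1$ in [10] therefore cannot be replaced by any smaller bound. For symmetric entries it improves to $\alpha>1/2$, and Rademacher entries show that this is sharp.

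*Remark 2.* A Gaussian matrix lies in every $\mathcal I_k$, so Theorem 2 applies to it for all $p>2$. This includes the data of Theorem 1. No other i.i.d. ensemble with all moments admits the whole range $p>2$.

*Remark 3.* Theorem 2 does not recover the claim of [10] for nonsmooth functions, nor its almost sure convergence. Some regularity of $\phi$ is necessary: for Rademacher entries and $q^0=\mathbf 1$, every $b_i^0$ lies in a fixed countable set.

## IV. Proof of Theorem 1

Conditions (A1) and (A2) are immediate. In b), the gap between $p$ and $p'$ absorbs the polynomial factors in the derivatives of $g_0$. Condition (A3) for b) follows from Section III-A. In a) and c), since $p>2$, the matrix $\Sigma$ converges to the one obtained from $q^0=\mathbf 1$, so (A3) holds for large $n$.

### A. Step 1: One large initial coordinate

Write $\chi=\chi(p)$. By (1),
$$h_j^1=\sum_i\Big[A_{ij}g_0(b_i^0)-\frac{q_j^0}{n}g_0'(b_i^0)\Big],\qquad b_i^0=y_i^{(j)}+A_{ij}q_j^0,\tag{5}$$
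where $y^{(j)}$ is independent of column $j$. Since $\|q^0\|_2^2=O(n)$, Lemma 1(i) gives $\max_{i,j}|y_i^{(j)}|\prec1$ and $\|b^0\|_\infty\prec1$. Proposition 1, applied to every column, gives
$$\max_j\big|h_j^1-\kappa n^{1-k/2}(q_j^0)^{k-1}\big|\prec1.$$
Thus $h_1^1-\kappa n^\chi\prec1$ and $\max_{j>1}|h_j^1|\prec1$. The first two limits in a) follow.

For the third, write
$$b_i^1=A_{i1}(h_1^1)^D+\sum_{j>1}A_{ij}(h_j^1)^D-\lambda_1m_i^0.$$
Uniformly in $i$, the middle term is $\prec n^{1/2}$ and the last is $\prec n^{\max\{0,(D-1)\chi-1\}}$. Both exponents are smaller than $D\chi-1/2$. Since $\max_i|a_{i1}|\prec1$, the third limit follows. A positive fraction of the $b_i^1$ therefore diverge, whereas their SE law has bounded variance. This proves a).

### B. Step 2: Gaussian growth

The variables $m_i^0=g_0(b_i^0)$ are i.i.d. Lemma 2 gives $\Pr(m_i^0>N^s)=N^{-p's+o(1)}$ for each $s>0$. Hence
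$$\log\|m^0\|_\infty/\log n\to1/p'<1/2.\tag{6}$$
Split the range of $m_i^0$ at the points $N^{j\epsilon}$. Since $p'>2$,
$$\mathbb E\big[(m_i^0)^2;\,m_i^0\le\sqrt N\big]\le N^{2\epsilon}+\sum_{1\le j\le1/(2\epsilon)}N^{2(j+1)\epsilon-p'j\epsilon+o(1)}\le N^{2\epsilon+o(1)}.$$
So $\|m^0\|_2^2\prec n$. Together with $\|b^0\|_\infty\prec1$, this gives $b^{0*}m^0\prec n$ and $\xi_0\prec1$.

Condition on the multiset of entries in each row. This fixes $b^0$, $m^0$ and $\max|A_{ij}|$, and the last quantity is $\prec n^{-1/2}$. For each $j$, the entries $A_{1j},\dots,A_{nj}$ are conditionally independent with means $b_i^0/N$. Hoeffding's inequality and a union bound give, w.h.p.,
$$\|A^*m^0\|_\infty\le\frac{|b^{0*}m^0|}{N}+C\max_{i,j}|A_{ij}|\,\|m^0\|_2\sqrt{\log n}\prec1.$$

Now drop the conditioning, and put $y_j^{(i)}=\sum_{i'\ne i}A_{i'j}m_{i'}^0$. The vector $y^{(i)}$ is independent of row $i$. By the last display and (6), $\max_{i,j}|y_j^{(i)}|\prec1$. Moreover,
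$$h_j^1=y_j^{(i)}-\xi_0+A_{ij}m_i^0,\qquad b_i^1=\sum_j\Big[A_{ij}f_1(h_j^1)-\frac{m_i^0}{n}f_1'(h_j^1)\Big].$$
Proposition 1 holds for all $(u,\xi)$ simultaneously, so we may substitute $(m_i^0,\xi_0)$. This gives
$$\max_i\big|b_i^1-\kappa\rho^{-1}n^{1-k/2}(m_i^0)^{k-1}\big|\prec1.$$
With (6), the limit in b) follows. The average of $(b_i^1)^{2D}$ then diverges whenever $2D\chi(p')>1$.

### C. Step 3: The critical exponent

For $j=1$, the summands in (5) are independent. By (10) in Appendix A, each has mean $\kappa n^{\chi(p_k)-1}=\kappa/n$ and second moment $O(1/n)$. Thus $\mathbb Eh_1^1=\kappa$ and $\operatorname{Var}h_1^1=O(1)$. If (4) held, uniform integrability would give $\mathbb Eh_1^1\to0$, a contradiction. ∎

## V. Proof of Theorem 2

We must remove the noise from Proposition 3. A Lipschitz estimate does not suffice, because $F'$ can be a power of $n$ on the largest coordinates. We use instead that the same power of $n$ bounds derivatives of every order.

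### A. Step 1: Extrapolation in the noise amplitude

With $A$ and $\zeta$ fixed, regard $x^\ell(\delta)$ as a smooth function of $\delta\in[0,1]$. Put $\delta_\ell=n^{-\ell\beta}$. We claim that for every $\ell\le L$ and $m\ge0$ there is a constant $C_{\ell,m}$ such that, w.h.p.,
$$\sup_{0\le\delta\le\delta_\ell}\|\partial_\delta^mx^\ell(\delta)\|_\infty\le C_{\ell,m}\,\delta_\ell^{-m}\sqrt{\log n}.\tag{7}$$

Assume this for all indices $l<\ell$, an empty assumption when $\ell=1$. Its case $m=0$, together with (A1)–(A3), gives
$$|F_{l,v}^{(j)}(x_v^l(\delta))|\le C_jn^{D_0}\qquad(0\le\delta\le\delta_{\ell-1}),$$
where $D_0\ge1$ does not depend on $j$. By the chain rule, the $m$th derivatives in $\delta$ of $u_v^{l+1}$ and $d_l$ are at most $C_mn^{D_0}\delta_{\ell-1}^{-m}(\log n)^{m/2}$.

Also, $\max|A_{ij}|\le1$ and $\|\zeta^\ell\|_\infty\le3\log n$ w.h.p. Put $D_1=2D_0+2$. For each fixed $m$, the recursion then gives, w.h.p.,
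$$\sup_{0\le\delta\le\delta_{\ell-1}}\|\partial_\delta^mx^\ell(\delta)\|_\infty\le n^{D_1}\delta_{\ell-1}^{-m}=n^{D_1-m\beta}\delta_\ell^{-m}.\tag{8}$$
Fix an integer $M\ge D_1/\beta$. For $m\ge M$, (8) proves (7).

For $m<M$, put $\psi_v(\tau)=x_v^\ell(\tau\delta_\ell)$ on $[0,1]$. By (8), $\|\psi_v^{(M)}\|_\infty\le1$. For large $n$, the $M$ amplitudes $j\delta_\ell/M$ lie in $[n^{-\beta_0},n^{-\beta}]$. Proposition 3 and a bound on Gaussian maxima give $\max_{v,j}|\psi_v(j/M)|\le C\sqrt{\log n}$ w.h.p. Lemma 4 now proves (7).

### B. Step 2: The coupling

By (7) with $m=1$, w.h.p.,
$$\max_{\ell\le L}\|x^\ell(0)-x^\ell(\delta_{L+1})\|_\infty\le Cn^{-\beta}\sqrt{\log n}.\tag{9}$$
Proposition 3 applies at $\delta=\delta_{L+1}$. Gluing its coupling to (9) proves (4).

### C. Step 3: Empirical averages

Let $\phi$ be continuous and controlled, and put
$$\phi_n(x)=\sup_{\|x'-x\|_\infty\le n^{-c}}|\phi(x')-\phi(x)|.$$
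These functions tend to zero pointwise and share a controlled majorant. The density of $X_v$ is at most $Ce^{-c\|x\|^2}$ uniformly in $n$, so $\mathbb E\phi_n(X_v)\to0$. By (4) and Markov's inequality, we may replace $x_v$ by $X_v$ in (3). Chebyshev's inequality finishes the proof. ∎

## VI. Conclusion

For smooth nonlinearities, nondegenerate SE and entries with all moments, the first non-Gaussian moment of the entries determines both the admissible initial vectors and the admissible growth. A coordinate of size $u$ can receive uncancelled feedback of order $\kappa n^{1-k/2}u^{k-1}$, and SE holds uniformly when this quantity is polynomially small. At $p=p_k$ uniform SE can fail. We have not decided whether averaged SE always holds there.

## Appendix A: Proof of Proposition 1

Put $\nu=u/\sqrt n\in[-1,1]$ and $P_j(a)=a^{j+1}-ja^{j-1}$, with $P_0(a)=a$. The $v$th summand equals
$$n^{-1/2}\sum_{j=0}^{k-1}\binom{k-1}{j}(y_v-\xi)^{k-1-j}\nu^jP_j(a_v).\tag{10}$$
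Since $\mathbb EP_j(Z)=0$, moment matching gives $\mathbb EP_j(a_v)=0$ for $j<k-1$ and $\mathbb EP_{k-1}(a_v)=\kappa$. These means contribute $\kappa dn^{-k/2}u^{k-1}$ in total.

Expanding the powers of $y_v-\xi$ bounds the remainder as claimed, with
$$\Xi=C\sum_{i,j=0}^{k-1}\Big|n^{-1/2}\sum_v\Big(\frac{y_v}{1+\|y\|_\infty}\Big)^i\big(P_j(a_v)-\mathbb EP_j(a_v)\big)\Big|.$$
Lemma 1(i), applied conditionally on $y$, bounds every moment of $\Xi$. ∎

## Appendix B: Proof of Proposition 2

We interpolate between the two matrices while changing the law of the noise, so that the two changes cancel at order $k$. An *edge* $e=vv'$ is a row–column pair. Write $a_e$ and $\mu_e$ for its entry and law, and put $\kappa_e=\int a^k\,d\mu_e-\mathbb EZ^k$. Sums over $v'$ run over the side opposite to $v$.

**1) Size of the queries.** Put $\hat u^l=u^l/(\delta\sqrt n)$. Fix $\ell\le L$ and $y^{<\ell}$, which determine $\hat u^1,\dots,\hat u^\ell$. Define
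$$c_v=\sum_{l\le\ell:\,v\in V_{l-1}}|\hat u_v^l|,\qquad c_{vv'}=c_v+c_{v'},$$
$$\eta_v=\sum_{v'}c_{v'}c_{vv'}^{k-1},\qquad B_{vv'}=c_vc_{v'}c_{vv'}^{k-2}.$$
Then $B$ is symmetric and $\sum_{v'}B_{vv'}\le\eta_v$.

By assumption, $\|c\|_r\le CRn^{-\theta}$. Hölder's inequality for $b\le r$, and monotonicity of norms for $b\ge r$, give $\sum_vc_v^b\le CR^bn^{\max\{1-b/2,\,-b\theta\}}$. Since $k\ge3$ and $(k-1)\theta>1/2$,
$$\sum_vc_v\le CRn^{1/2},\qquad\sum_vc_v^k\le CR^kn^{-1/2},\qquad\sum_vc_v^{2k-2}\le CR^{2k-2}n^{-1}.$$
Now $\eta_v\le C\big(\sum_{v'}c_{v'}^k+c_v^{k-1}\sum_{v'}c_{v'}\big)$. Therefore, uniformly in $y$,
$$\sum_v\eta_v^2\le CR^{2k},\qquad\max_v\eta_v+\max_ec_e\le\eta:=CR^kn^{-\theta_0}.\tag{11}$$
For large $n$ we have $\eta\le n^{-\theta_0/2}$.

**2) The tilted noise.** Given an array $a$ and responses $y$, the noise values are
$$z_v^l=y_v^l/\delta-\sum_{v'}a_{vv'}\hat u_{v'}^l.$$
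Let $\partial_e$ be the derivative in $a_e$ with $y$ held fixed. The queries depend only on $y$, so for $e=vv'$,
$$\partial_e=-\sum_l\hat u_{v'}^l\frac{\partial}{\partial z_v^l}-\sum_l\hat u_v^l\frac{\partial}{\partial z_{v'}^l}.\tag{12}$$
No query map is ever differentiated.

Put $\Phi_\ell=\prod_{l\le\ell}\prod_{v\in V_l}\varphi(z_v^l)$ and $H_b=\varphi^{(b)}/\varphi$. Each $H_b$ is a polynomial in $\tanh(z/2)$, so it is bounded together with each of its derivatives. For $v\in V_l$, define
$$\psi_{v,l}=\sum_{e=vv'}\frac{\kappa_e}{k!}\sum_{b=1}^k\binom kb(-\hat u_{v'}^l)^bH_b(z_v^l)\,\frac{\partial_e^{k-b}\Phi_{l-1}}{\Phi_{l-1}}.$$
Each edge has exactly one endpoint in $V_l$. Leibniz's rule therefore gives
$$\sum_{l\le\ell}\sum_{v\in V_l}\psi_{v,l}=\sum_e\frac{\kappa_e}{k!}\,\frac{\partial_e^k\Phi_\ell}{\Phi_\ell}.\tag{13}$$

The function $\psi_{v,l}$ depends only on $z_v^l$, $z^{<l}$ and $\hat u^{\le l}$. It integrates to zero against $\varphi(z_v^l)\,dz_v^l$.

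Its summand for $vv'$ involves only the noise at $v$ and $v'$. Every term of that summand contains $k$ query factors, at least one of them located at $v'$. A term depends on the noise at $v'$ only if it also has a query factor located at $v$. Hence the summand and its $z$-derivatives of any fixed order are $O(c_{v'}c_{vv'}^{k-1})$. Derivatives involving the noise at $v'$ are $O(B_{vv'})$. In particular, $|\psi_{v,l}|\le C\eta_v\le1/2$ for large $n$.

For $s\in[0,1]$, put
$$\Lambda_{v,l}=\log\big(1+(1-s)\psi_{v,l}\big),\qquad\Lambda=\sum_{l\le\ell}\sum_{v\in V_l}\Lambda_{v,l},\qquad\Pi_\ell=\Phi_\ell e^\Lambda.$$
Up to a constant power of $\delta$, $\Pi_\ell$ is a probability density of $y^{\le\ell}$ given $a$. Under it, given the past, the $z_v^\ell$ are independent with densities $\varphi\cdot(1+(1-s)\psi_{v,\ell})$.

Draw the $a_e$ independently from $s\mu_e+(1-s)\mathcal N(0,1)$, and then draw $y$ from $\Pi_L$. Call the resulting law $P_s$. Under $P_1$, $y$ is the process in the proposition.

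**3) Derivative bounds.** Fix $b\ge1$ and $l\le\ell$. If $e=vv'$ contains $v$, then
$$|\partial_e^b\log\varphi(z_v^l)|\le Cc_{v'}c_e^{b-1},\qquad|\partial_e^b\Lambda_{v,l}|\le C\eta\,c_{v'}c_e^{b-1}.\tag{14}$$
To obtain the second bound, expand $\partial_e^b\psi_{v,l}$ using (12). Terms that differentiate only at $v$ are $O(c_{v'}^b\eta_v)$. The others are $O(c_e^{b-1}c_vB_{vv'})$, and $c_vB_{vv'}\le\eta c_{v'}$. The chain rule passes the bound to the logarithm.

If $e=v''v'$, where $v''\ne v$ lies on the side of $v$, then $\partial_e$ acts on $\psi_{v,l}$ only through the noise at $v'$. Thus
$$\partial_e\log\varphi(z_v^l)=0,\qquad|\partial_e^b\Lambda_{v,l}|\le CB_{vv'}c_{v''}c_e^{b-1}.\tag{15}$$
Summing (14) and (15), and using $\sum_vB_{vv'}\le\eta$, we obtain
$$|\partial_e^b\log\Phi_\ell|\le Cc_e^b,\qquad|\partial_e^b\Lambda|\le C\eta c_e^b,\qquad|\partial_e^b\Pi_\ell|\le Cc_e^b\,\Pi_\ell.\tag{16}$$
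For fixed $n$, $\partial_s\log\Pi_\ell$ is also bounded. These bounds justify the differentiations under the integral below.

**4) Interpolation.** Let $E$ be a Borel set of responses, and put $\Psi(a)=P_s(y\in E\mid a)$. Write $a^{e\to x}$ for $a$ with $a_e$ replaced by $x$. Then
$$\frac{d}{ds}P_s(E)=\mathbb E_s[\mathbf 1_E\,\partial_s\log\Pi_L]+\sum_e\mathbb E_s\int\Psi(a^{e\to x})\,\big(\mu_e-\mathcal N(0,1)\big)(dx).$$
Fix an integer $M>\max\{k,4/\theta_0\}$, and expand $\Psi$ about $x=a_e$ to order $M-1$. By (16), $|\partial_e^M\Psi|\le C\eta^M$. The remainders therefore total $O(n^2\eta^M)=o(1)$.

The Taylor coefficients
$$K_{e,m}=\frac1{m!}\int(x-a_e)^m\big(\mu_e-\mathcal N(0,1)\big)(dx)$$
vanish for $m<k$, and $K_{e,k}=\kappa_e/k!$. For $m<M$ they are bounded by $C\Theta$, where $\Theta=(1+\max_e|a_e|)^M$ satisfies $\mathbb E_s\Theta\le n^{o(1)}$. Consequently, uniformly in $E$ and $s$,
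$$\frac d{ds}P_s(E)=\mathbb E_s[\mathbf 1_ES_L]+o(1),\qquad S_\ell=\frac{\partial_s\Pi_\ell}{\Pi_\ell}+\sum_e\sum_{m=k}^{M-1}K_{e,m}\frac{\partial_e^m\Pi_\ell}{\Pi_\ell}.\tag{17}$$

Given $a$, the sequence $S_\ell$ is a martingale with $S_0=0$. This follows by differentiating the identity $\delta^{-|V_\ell|}\int\Pi_\ell\,dy^\ell=\Pi_{\ell-1}$ in $s$ and in $a_e$.

**5) The martingale is small.** Condition on $a$ and $y^{<\ell}$. By (13),
$$S_\ell=\sum_{l\le\ell}\sum_{v\in V_l}\frac{(1-s)\psi_{v,l}^2}{1+(1-s)\psi_{v,l}}+\sum_eT_e,$$
where
$$T_e=\frac{\kappa_e}{k!}\Big(\frac{\partial_e^k\Pi_\ell}{\Pi_\ell}-\frac{\partial_e^k\Phi_\ell}{\Phi_\ell}\Big)+\sum_{k<m<M}K_{e,m}\frac{\partial_e^m\Pi_\ell}{\Pi_\ell}.$$
By the chain rule, $T_e$ is a sum of boundedly many products of factors $\partial_e^b\log\Phi_\ell$ and $\partial_e^b\Lambda$, with coefficients $O(\Theta)$. Each product either has total order greater than $k$, or has order $k$ and contains a derivative of $\Lambda$.

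Change a single variable $z_v^\ell$. It enters $\log\Phi_\ell$ and $\Lambda$ only through $\log\varphi(z_v^\ell)$ and $\Lambda_{v,\ell}$. Changing the factors of each product one at a time gives the following bounds.

- The first sum in $S_\ell$ changes by at most $C\eta_v^2$.
- For $e=vv'$, (14) and (16) show that $T_e$ changes by at most $C\Theta\eta\,c_{v'}c_e^{k-1}$. These changes sum to at most $C\Theta\eta\eta_v$.
- For $e=v''v'$ with $v''\ne v$, (15) and (16) show that $T_e$ changes by at most $C\Theta B_{vv'}c_{v''}c_e^{k-1}$. These changes sum to at most $C\Theta\sum_{v'}B_{vv'}\eta_{v'}\le C\Theta\eta\eta_v$.

By Lemma 1(iii) and (11), the conditional variance of $S_\ell$ is at most $C\Theta^2\eta^2R^{2k}$. Summing over $\ell$ and averaging over $a$ gives
$$\mathbb E_s|S_L|\le n^{o(1)}R^{2k}n^{-\theta_0}\le n^{-\theta_0/2+o(1)}.$$
By (17), the laws of $y$ under $P_0$ and $P_1$ are at total variation distance $o(1)$.

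**6) The Gaussian endpoint.** Under $P_0$ the matrix is Gaussian. Generate $z_v^\ell$ from $\zeta_v^\ell$ by the increasing map that carries $\varphi$ to the conditional density $\varphi\cdot(1+\psi_{v,\ell})$.

If $Q$ is the distribution function of the latter density, then
$$\zeta_v^\ell=\log\frac{Q(z_v^\ell)}{1-Q(z_v^\ell)}.$$
Both $Q$ and $1-Q$ are within factors $1\pm C\eta_v$ of their logistic counterparts. Hence $|z_v^\ell-\zeta_v^\ell|\le C\eta_v$. By induction, $z^\ell$ is a function of $\zeta^{\le\ell}$ and the earlier responses. By (11), $\varepsilon^\ell=\delta(z^\ell-\zeta^\ell)$ has the required properties. ∎

## Appendix C: Proof of Proposition 3

**1) Reduction to a Gaussian matrix.** Modify the noisy recursion by replacing $u^\ell$ with zero whenever $\|u^\ell\|_r>n^{1/r}\log n$. All iterates are Borel functions of the responses $y^\ell=x^\ell+d_{\ell-1}u^{\ell-1}$, so Proposition 2 applies. It suffices to show that, for
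$$x^\ell=G_\ell u^\ell-d_{\ell-1}u^{\ell-1}+\delta\zeta^\ell+\varepsilon^\ell,$$
w.h.p. no replacement occurs and (4) holds. Both conclusions transfer under a maximal coupling of the responses.

Condition on $\zeta$. Each query is then a function of the earlier matrix products. We may assume $\max_\ell\|\zeta^\ell\|_\infty\le3\log n$, and all estimates below are uniform over such $\zeta$.

**2) Decomposition.** Apply Gram–Schmidt separately to the odd and the even queries:
$$u^\ell=\sqrt n\sum_{j\le\ell,\,j\equiv\ell}\gamma_{\ell j}o^j,\qquad\gamma_{\ell\ell}\ge0.$$
If $\gamma_{\ell\ell}=0$, choose the next orthonormal vector $o^\ell$ by a fixed measurable rule.

By Lemma 3, the component of $\sqrt nG_\ell o^\ell$ orthogonal to $\{o^l:l<\ell,\ l\not\equiv\ell\}$ is conditionally standard Gaussian in that subspace. Complete it with independent Gaussians along those $o^l$, and call the result $Z^\ell$. The $Z^\ell$ are independent standard Gaussian vectors, and $Z^\ell$ is independent of $o^1,\dots,o^\ell$. The identity $o^{l*}G_\ell o^\ell=o^{\ell*}G_lo^l$ gives inductively
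$$\sqrt nG_\ell o^\ell=Z^\ell+\sum_{l<\ell,\,l\not\equiv\ell}\big(Z^{l*}o^\ell-Z^{\ell*}o^l\big)o^l.\tag{18}$$

Let $\bar\gamma$ be the lower triangular Cholesky factor of $\Sigma$. Put
$$X^\ell=\sum_j\bar\gamma_{\ell j}Z^j,\qquad\Delta^\ell=x^\ell-\sum_j\gamma_{\ell j}Z^j-\delta\zeta^\ell,$$
with sums over $j\le\ell$, $j\equiv\ell$. Then $X$ has the SE law. We prove by induction that w.h.p. $u^\ell$ is not replaced, and that, for some $c>0$,
$$\|u^\ell\|_r=O_P(n^{1/r}),\qquad\max_j|\gamma_{\ell j}-\bar\gamma_{\ell j}|=O_P(n^{-c}),\tag{19}$$
$$\|\Delta^\ell\|_2=O_P(R^k),\qquad\|\Delta^\ell\|_\infty=O_P(R^kn^{-\theta_0}).\tag{20}$$
These imply $\|x^\ell-X^\ell\|_\infty\le n^{-c}$ w.h.p., with a smaller $c$. For $\ell=1$ they hold because $\gamma_{11}=\bar\gamma_{11}$ and $\Delta^1=\varepsilon^1$. Assume them up to $\ell<L$.

**3) Proof of (19) for $\ell+1$.** For $l\le\ell$, put
$$\Gamma_v^l=\omega_v\exp\big((|X_v^l|+1)^2/(2p\Sigma_{ll})\big).$$
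Since $r<p$, we have $\mathbb E(\Gamma_v^l)^r\le C\omega_v^r$. The function $F_{l,v}$ and its first two derivatives are $O(\Gamma_v^l)$ on $[X_v^l-1,X_v^l+1]$. W.h.p., this interval contains $x_v^l$ and $x_v^l-\Delta_v^l$ for every $v$.

It follows that $\|F_\ell(x^\ell)\|_r=O_P(n^{1/r})$, so w.h.p. $u^{\ell+1}$ is not replaced. It also follows that $\|u^{l+1}-U^{l+1}\|_2=O_P(n^{1/2-c})$ for $l\le\ell$.

Lemma 1(ii), with exponent $\min\{r/2,2\}>1$, gives $U^{l*}U^j/n=\Sigma_{lj}+O_P(n^{-c})$ for $l\equiv j$ and $l,j\le\ell+1$. The same therefore holds for $u^{l*}u^j/n$. The Cholesky factor is Lipschitz on matrices whose eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. This proves (19).

**4) Proof of (20) for $\ell+1$.** Each $Z^{i*}o^j$ with $j<i$ and $j\not\equiv i$ is standard Gaussian. Substituting (18) into the recursion therefore gives, w.h.p.,
$$\Delta^{\ell+1}=\varepsilon^{\ell+1}+\sum_{l\le\ell,\,l\equiv\ell}\big(I_l+O_P(1)\big)o^l,\tag{21}$$
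where
$$I_l=\frac{Z^{l*}u^{\ell+1}}{\sqrt n}-\sqrt n\,d_\ell\gamma_{\ell l}=\frac1{\sqrt n}\sum_v\big[Z_v^lF_{\ell,v}(x_v^\ell)-\gamma_{\ell l}F'_{\ell,v}(x_v^\ell)\big].$$

For a deterministic vector $\nu=(\nu_j)_{j\le\ell,\,j\equiv\ell}$, put $Y_v(\nu)=\sum_j\nu_jZ_v^j+\delta\zeta_v^\ell$ and
$$J_l(\nu)=\frac1{\sqrt n}\sum_v\big[Z_v^lF_{\ell,v}(Y_v(\nu))-\nu_lF'_{\ell,v}(Y_v(\nu))\big].$$
The mean value theorem and the Cauchy–Schwarz inequality give, w.h.p.,
$$|I_l-J_l(\gamma_{\ell\cdot})|\le\frac C{\sqrt n}\Big(\sum_v(1+|Z_v^l|)^2(\Gamma_v^\ell)^2\Big)^{1/2}\|\Delta^\ell\|_2=O_P(R^k).$$

Since $p>2$, there is a ball $\mathcal B$ of fixed radius about $\bar\gamma_{\ell\cdot}$ on which $\|\nu\|_2^2/(p\Sigma_{\ell\ell})\le\frac12-c$. For $\nu\in\mathcal B$, the summands of $J_l(\nu)$ are independent, and they are centered by Gaussian integration by parts. Their derivatives in $\nu$ are therefore centered too. By (A2), the summands and their derivatives of any fixed order have second moments at most $C\omega_v^2$.

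The ball has dimension at most $L$, so Sobolev's inequality gives
$$\mathbb E\sup_{\mathcal B}|J_l|^2\le C\sum_{m=0}^L\int_{\mathcal B}\mathbb E\|\nabla^mJ_l(\nu)\|^2\,d\nu\le C.$$
As $\gamma_{\ell\cdot}\in\mathcal B$ w.h.p., we conclude that $I_l=O_P(R^k)$.

Finally, by (19) and (A3), each $o^l$ is a combination of the $u^j/\sqrt n$ with coefficients $O_P(1)$. Hence $\|o^l\|_\infty=O_P(n^{-\theta})$. Inserting these bounds and those for $\varepsilon^{\ell+1}$ into (21) proves (20), and completes the induction. ∎
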